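# On the large-discount linkage between generalized logit dynamics and mean field games: convergence rate and uniformity in time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshioka (2024) argued heuristically that a jump-driven mean field game with a Tsallis control cost of index $q$ reduces to a generalized logit dynamic as the discount rate $\delta$ tends to infinity. We analyze this limit for bounded utilities that are equicontinuous in the action and Lipschitz in the population state. For $q>1$ we also impose an oscillation bound that keeps the model finite. If $q\ge1/2$, the limit dynamic is well-posed and the error on bounded time intervals has the optimal order $1/\delta$. For each $q<1/2$, the limit dynamic can have several solutions. Our main theorem concerns monotone utilities. If $q=1$, the error is at most $C/\delta$ uniformly in time, horizon, and initial state. For each $q\ne1$, there is a monotone utility for which the time-uniform error does not tend to zero. We also show that, for $q\neq1$, the limit is a pairwise dynamic that differs from the equation originally proposed.

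## 1. Introduction

### 1.1 Background

Evolutionary games and mean field games (MFGs) both describe large populations whose members revise their actions. In the logit dynamic [2] and in pairwise comparison dynamics [3], players respond to the current utility. In an MFG [4], they respond to a discounted forecast of it. One expects the two descriptions to agree when the future is discounted heavily.

Yoshioka [1] proposed such a linkage between an MFG with a Tsallis cost and a generalized logit dynamic (GLD). That paper proves well-posedness of a GLD, requiring for $q\neq1$ that the noise be large relative to the utility. It also proves a comparison principle for the backward equation with a prescribed population. The large-discount limit itself is derived formally, and an error of order $1/\delta$ is observed numerically at a late time. Weakening the assumptions is left open.

Rigorous large-discount limits are known for other models. Bertucci, Lasry, and Lions [5] and Bardi and Cardaliaguet [6] proved convergence to agent-based equations. For diffusions, Cirant and Continelli [7] proved uniqueness at large discount and a quantitative limit, using an $O(\delta^{-1/2})$ estimate of the optimal drift and Gronwall's inequality. Graber, Matter, and Rosengartner [8] treated MFGs of controls. Yan, Aydın, and Başar [9] obtained horizon-independent uniqueness for regularized finite-state games. Yoshioka, Tsujimura, and Tanaka [10] proved uniqueness and convergence for a different jump model. Long-time behavior at a fixed discount has been studied for monotone games with small discount [11] and for potential games [12].

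To our knowledge, none of these works bounds the distance between the MFG and its myopic limit uniformly in time. Such a bound is needed to compare the two models at late times.

### 1.2 Contribution and objective

This study has two objectives:

- ✓ To find the indices $q$ for which the GLD is well-posed and approximates the MFG on bounded time intervals.
- ✓ To find the indices $q$ for which monotonicity of the utility makes the approximation uniform in time.

We work under the regularity conditions of **Assumption 1** below. For the first objective, the threshold is $q=1/2$ (**Propositions 1–3**). In particular, the noise restriction of [1] can be dropped for $1/2\le q<1$, and uniqueness can fail without it for $q<1/2$. For the second objective, the answer is exactly $q=1$ (**Theorem 1**). Its positive part needs no potential, strict monotonicity, differentiability, or smallness of the utility.

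Several tools are borrowed. The duality argument is due to Lasry and Lions [4], and exponentially weighted uniqueness arguments appear in [7, 9]. Our Lyapunov function adapts that of Hofbauer and Sandholm [13]; see [14] for a version on spaces of measures. For $q=1$, the MFG is a logit analogue of the perfect foresight dynamics of [15, 16].

**Section 2** treats the GLD, **Section 3** the MFG and its limit, and **Section 4** uniformity in time. **Section 5** concludes. Proofs are in the **Appendix**.

## 2. Generalized logit dynamic

### 2.1 Preliminaries

The action space $\Omega$ is a compact metric space with a Borel probability measure $\mathrm dx$ of full support. All counterexamples use the setting of [1], namely $[0,1]$ with Lebesgue measure.

There are $I$ types of players, with masses $m_i>0$ summing to one. Let $\mathcal P$ be the set of tuples $\mu=(\mu_i)$ of non-negative measures with $\mu_i(\Omega)=m_i$. For tuples of signed measures $\nu$ and for $f\in C(\Omega)^I$, set

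$$\|\nu\|=\sum_i|\nu_i|(\Omega),\quad \|f\|=\max_{i,x}|f_i(x)|,\quad \operatorname{osc}f=\max_i(\max f_i-\min f_i),\quad \langle f,\nu\rangle=\sum_i\int f_i\,\mathrm d\nu_i .$$

If every $\nu_i$ has mass zero, then $|\langle f,\nu\rangle|\le\frac12\operatorname{osc}f\,\|\nu\|$. Operators act on each type separately. The letters $C$ and $k$ denote positive constants that may change between lines.

### 2.2 Utility and deformed exponential

Fix an index $q>0$ and a noise level $\eta>0$. The following assumption is in force throughout.

***Assumption 1*** *The utility $U:\mathcal P\to C(\Omega)^I$ satisfies*

$$\|U(\mu)\|\le L,\qquad \|U(\mu)-U(\nu)\|\le L\|\mu-\nu\|,\qquad |U_i(x,\mu)-U_i(y,\mu)|\le\omega(\operatorname{dist}(x,y)),$$

*where $\omega$ is a modulus of continuity bounded by a constant $D\le2L$, and $(q-1)D<\eta$.*

The last inequality is automatic for $q\le1$. For $q>1$, the deformed exponential below is infinite on an open set once $(q-1)\operatorname{osc}U(\mu)>\eta$, so only the borderline case is omitted. Assumptions 1 and 2 of [1] together imply ours.

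We call $U$ *monotone* if $\langle U(\mu)-U(\nu),\mu-\nu\rangle\le0$ for all $\mu,\nu\in\mathcal P$.

Let $\exp_q(s)=(1+(1-q)s)_+^{1/(1-q)}$ and $\ln_q r=(r^{1-q}-1)/(1-q)$, with the usual functions at $q=1$. On the open convex set $\mathcal O=\{f\in C(\Omega):(q-1)\operatorname{osc}f<\eta\}$, define

$$E[f](x,z)=\exp_q\!\Big(\frac{f(z)-f(x)}\eta\Big),\qquad Z[f](x)=\int E[f](x,z)\,\mathrm dz,\qquad a[f]=\Big(\frac{E[f]}{Z[f]}\Big)^q,$$

$$H[f]=\eta\ln_qZ[f],\qquad Q[f]h(x)=\int a[f](x,z)\,(h(z)-h(x))\,\mathrm dz .$$

Thus $a[f](x,z)$ is a jump rate from $x$ to $z$, and $Q[f]$ is the corresponding generator. Its adjoint on measures is $Q[f]^*$. We also write $G[f](x,z)=1+(1-q)(f(z)-f(x))/\eta$.

### 2.3 Formulation and well-posedness

By the GLD we mean

$$\mu'=Q[U(\mu)]^*\mu,\qquad \mu(0)=\mu_0\in\mathcal P. \tag{1}$$

Solutions are $C^1$ curves in $\mathcal P$ for the total variation norm. The *averaged GLD* is (1) with $a[f](x,z)$ replaced by $\bar a[f](z)=\int a[f](w,z)\,\mathrm dw$. It is equation (6) of [1]. For $q=1$, both equations are the logit dynamic

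$$\mu'=\sigma[U(\mu)]-\mu,\qquad \sigma[f]_i=\frac{m_i\,e^{f_i(x)/\eta}\,\mathrm dx}{\int e^{f_i(z)/\eta}\,\mathrm dz}.$$

We will use the condition

$$q\ge\tfrac12\quad\text{or}\quad(1-q)D<\eta. \tag{2}$$

***Proposition 1*** *The following hold for the GLD and for the averaged GLD.*

*(a) For every $q>0$ and $\mu_0$, a solution exists on $[0,\infty)$.*

*(b) Under (2), it is unique.*

*(c) For every $q<1/2$ and $\eta>0$, there is a utility on $[0,1]$, Lipschitz in $x$ and with $(1-q)D=\eta$, for which some initial state admits two solutions.*

***Remark 1*** The two dynamics differ when $q\ne1$. On $[0,1]$, take a fixed non-constant utility $u$ with $|1-q|\operatorname{osc}u<\eta$, and let $\mu_0$ be the Dirac mass at $x$. The initial inflow densities are $a[u](x,\cdot)$ and $\bar a[u]$. If they agreed for all $x$, then $G[u](x,z)/G[u](x,z')$ would not depend on $x$. This is false when $u(z)\ne u(z')$. By **Proposition 3**, the MFG converges to (1), so its identification with the averaged equation in [1] is valid in general only for $q=1$. The numerical scheme (47)–(48) of [1] does discretize (1).

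## 3. Connection to mean field description

### 3.1 Mean field game

For $\delta>0$ and $T\in(0,\infty]$, the MFG system of [1] is

$$-\Phi'=H[\Phi]-\delta\Phi+\delta U(\mu),\qquad \mu'=Q[\Phi]^*\mu,\qquad \mu(0)=\mu_0 . \tag{3}$$

Solutions are $C^1$ curves in $\mathcal O^I\times\mathcal P$. We require $\Phi(T)=0$ if $T<\infty$, and $\Phi$ bounded if $T=\infty$. In the latter case, $[0,T]$ means $[0,\infty)$.

By Hölder's inequality for $q\ne1$, and the Gibbs variational principle for $q=1$,

$$H[f](x)=\max_\varphi\int\Big\{\varphi(z)^q\,(f(z)-f(x))+\eta\,\varphi(z)^q\ln_q\frac1{\varphi(z)}\Big\}\mathrm dz,$$

where $\varphi$ ranges over probability densities. The maximizer is $E[f](x,\cdot)/Z[f](x)$, including when the positive part in $\exp_q$ is active. Hence (3) describes the control problem of [1] under our weaker assumption, and $f\mapsto H[f](x)$ is convex.

Below, $R$ is a bound on the total jump rate and $\kappa$ is a Lipschitz constant of the generator (**Lemma 1**). Neither depends on $\delta$, $T$, or $\mu_0$.

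***Proposition 2*** *For all $q,\delta,T,\mu_0$, system (3) has a solution. It is unique if $U$ is monotone. It is also unique if (2) holds and $\delta>4\kappa L$.*

### 3.2 Large-discount limit

Let $\mu^\delta$ be the population component of any solution of (3). For $q<1/2$, put $\alpha=q/(1-q)$ and

$$W(f,\mu)=\sum_i\iint|G[f_i](x,z)|^{\alpha-1}\,\mathrm dz\,\mu_i(\mathrm dx)\in[0,\infty].$$

***Proposition 3*** *Fix $T$ and $\mu_0$.*

*(a) For every $q>0$, each sequence $\delta\to\infty$ has a subsequence along which $\mu^\delta$ converges to a solution of (1), uniformly on bounded time intervals.*

*(b) Under (2), the solution $\mu$ of (1) satisfies, for all $\delta>0$ and $t\in[0,T]$,*

$$\|\mu^\delta(t)-\mu(t)\|\le\frac{2+2R+\kappa L}{\delta}\,e^{\kappa Lt}.$$

*(c) Let $q<1/2$, and let $\tau\le T$ be finite. If a solution $\mu$ of (1) has $W(U(\mu(t)),\mu(t))$ bounded on $[0,\tau]$, then it is the only solution there, and $\sup_{t\le\tau}\|\mu^\delta(t)-\mu(t)\|=O(1/\delta)$.*

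*Moreover, for every $q>0$, there is an example with $U$ independent of $\mu$ and $T=\infty$ in which $\delta\|\mu^\delta(t)-\mu(t)\|$ has a positive limit for all small $t>0$.*

The hypothesis of (c) holds on $[0,1]$ if each $U_i(\cdot,\mu)$ increases with slope bounded below by a positive constant. Part (b) covers the choice $q=0.8$ used in [1], at every noise level.

## 4. Uniformity in time

The bound in **Proposition 3**(b) is informative only up to times of order $\ln\delta$. Our main result determines when monotonicity removes this restriction.

***Theorem 1***

*(a) Let $q=1$ and let $U$ be monotone. There is a constant $C$, depending only on $L/\eta$, such that for all $\delta>0$, $T\in(0,\infty]$, and $\mu_0\in\mathcal P$,*

$$\sup_{t\in[0,T]}\|\mu^\delta(t)-\mu(t)\|\le\frac C\delta .$$

*(b) Let $q\ne1$ and $\eta>0$. There are an initial state $\mu_0$ and a monotone utility on $[0,1]$ with the following properties. The utility has one type, is Lipschitz in $x$, has a concave potential, and satisfies **Assumption 1**. Both (1) and (3) have unique solutions, and for $T=\infty$,*

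$$\liminf_{\delta\to\infty}\ \sup_{t\ge0}\|\mu^\delta(t)-\mu(t)\|>0 .$$

The order in (a) is optimal by **Proposition 3**. The constant produced by the proof grows at least exponentially in $L/\eta$. For the late-time comparison considered in [1], the constants are explicit.

***Corollary 1*** *In case (a), there is a unique $\pi\in\mathcal P$ with $\pi=\sigma[U(\pi)]$, and for all $t\in[0,T]$,*

$$\|\mu^\delta(t)-\pi\|\le4\big(1+\sqrt{D/\eta}\big)e^{-t/2}+\frac{D}{\eta(1+\delta)} .$$

***Remark 2*** Suppose $U$ becomes monotone when type $i$ receives a weight $c_i>0$ in the pairing, normalized by $\sum_i c_im_i=1$. Then $(c_i\mu_i)$ solves the same equations with a monotone utility. Part (a) therefore applies, with $C$ also depending on the weights. For $q=1$, this covers the fishing utility $\sqrt x-\beta_ix\sum_j\int y\,\mu_j(\mathrm dy)$ of [1], with $c_i$ proportional to $1/\beta_i$.

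***Remark 3*** The mechanism behind (b) is that, for $q\ne1$, the stationary response to a fixed utility is not monotone. Raising the utility in some direction can move the population in the opposite direction. A congestion effect then amplifies the $O(1/\delta)$ difference between the two models.

## 5. Conclusion

Under **Assumption 1**, the large-discount limit of the MFG is the pairwise GLD (1). The limit is always unique, with error $O(1/\delta)$ on bounded intervals, when $q\ge1/2$. Uniqueness can fail for each smaller $q$. The approximation is uniform in time for all monotone utilities exactly when $q=1$.

Two questions remain. One is the best dependence of the constant in **Theorem 1**(a) on $L/\eta$. The other is which monotone utilities admit a time-uniform bound when $q\ne1$. Our counterexample does not settle this for the particular utilities computed in [1].

## Appendix

### A.1 Basic estimates

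Let $\mathcal K$ be the set of $f\in C(\Omega)^I$ with $\|f\|\le L$ and $|f_i(x)-f_i(y)|\le\omega(\operatorname{dist}(x,y))$. It is a compact convex subset of $\mathcal O^I$ containing $0$ and the range of $U$.

***Lemma 1***

*(a) $H$ is $C^1$ on $\mathcal O$ with derivative $Q[f]$, and $|H[f]|\le\operatorname{osc}f$. If $f(x)\ge f(y)$, then $H[f](x)\le H[f](y)$. The map $f\mapsto a[f]\in C(\Omega^2)$ is continuous. The total rates $\int a[f_i](x,z)\,\mathrm dz$ have a bound $R$ on $\mathcal K$, and one can take $R=1$ if $q\le1$.*

*(b) Under (2), there is $\kappa>0$ with $\|(Q[f]-Q[g])^*\mu\|\le\kappa\|f-g\|$ for $f,g\in\mathcal K$ and $\mu\in\mathcal P$. The same holds for the averaged kernel.*

*(c) For $q<1/2$, the inequality in (b) for $Q$ holds with $C(1+W(g,\mu))$ in place of $\kappa$.*

***Proof.*** The function $E[f](x,\cdot)$ is continuous and equals $1$ at $x$. Hence $Z[f](x)>0$, and by compactness $Z$ is bounded below on $\mathcal K\times\Omega$. The function $\exp_q$ is non-decreasing and $C^1$ on its domain, with derivative $\exp_q^q$, and $\ln_q'(r)=r^{-q}$. These facts give (a), with Jensen's inequality for $R=1$.

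For (b) and (c), use

$$\|(Q[f]-Q[g])^*\mu\|\le2\sum_i\iint|a[f_i]-a[g_i]|\,\mathrm dz\,\mu_i(\mathrm dx).$$

The factor $Z^{-q}$ is Lipschitz on $\mathcal K$. Under (2), $\exp_q^q$ is Lipschitz on $[-D/\eta,D/\eta]$, which gives (b). For $q\le1/2$, we have $E^q=G_+^\alpha$ with $\alpha=q/(1-q)\le1$, and

$$|(r+h)_+^\alpha-r_+^\alpha|\le|r|^{\alpha-1}|h|\qquad(r\ne0). \tag{4}$$

To check (4), scale to $r=\pm1$. This gives (c). □

For a continuous curve $f$ in $\mathcal K$, the linear equation $\mu'=Q[f]^*\mu$ has a unique solution. It stays in $\mathcal P$, satisfies $\|\mu'\|\le2R$, and its evolution operator contracts total variation. If $\tilde\mu$ is driven by $\tilde f$ from the same initial state, Duhamel's formula gives

$$\|\mu(t)-\tilde\mu(t)\|\le\int_0^t\|(Q[f]-Q[\tilde f])^*\tilde\mu\|\,\mathrm ds. \tag{5}$$

These facts also hold for the averaged kernel.

***Lemma 2*** *Let $I=1$ and $f\in\mathcal O$. Then $Q[f]$ has a unique invariant probability measure $\pi[f]$, and*

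$$\pi[f](\mathrm dz)=\frac{\int a[f](x,z)\,\pi[f](\mathrm dx)}{\int a[f](z,y)\,\mathrm dy}\,\mathrm dz. \tag{6}$$

*For $v\in C(\Omega)$, the equation $Q[f]\chi=\langle v,\pi[f]\rangle-v$ has a continuous solution $\chi_v$, bounded and linear in $v$, and unique up to constants. The same holds for the averaged kernel.*

***Proof.*** There is a neighborhood $J$ of a maximizer of $f$ such that $a[f](x,z)\ge k$ for all $x\in\Omega$ and $z\in J$. Subtracting $k1_J(z)$ from the kernel leaves a jump generator. The subtracted part acts on measures of mass zero as multiplication by $-k\int_J\mathrm dz$. Hence $e^{tQ[f]^*}$ contracts these measures exponentially. This gives $\pi[f]$, the solution $\chi_v=\int_0^\infty e^{tQ[f]}(v-\langle v,\pi[f]\rangle)\,\mathrm dt$, and both uniqueness claims. Formula (6) is the invariance equation. □

***Lemma 3*** *For continuous $u:[0,T]\to\mathcal K$, the equation $-\Phi'=H[\Phi]-\delta\Phi+\delta u$ has a unique solution with the terminal or boundedness condition of (3). It takes values in $\mathcal K$. Solutions for $u$ and $\tilde u$ satisfy*

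$$\|\Phi(t)-\tilde\Phi(t)\|\le\delta\int_t^Te^{-\delta(s-t)}\|u(s)-\tilde u(s)\|\,\mathrm ds. \tag{7}$$

***Proof.*** The difference $w=\Phi-\tilde\Phi$ solves $-w'=\bar Qw-\delta w+\delta(u-\tilde u)$, where $\bar Q=\int_0^1Q[\tilde\Phi+\theta w]\,\mathrm d\theta$ is a jump generator. Its evolution contracts the supremum norm. Thus, for $t\le\tau$,

$$\|w(t)\|\le e^{-\delta(\tau-t)}\|w(\tau)\|+\delta\int_t^\tau e^{-\delta(s-t)}\|u-\tilde u\|\,\mathrm ds. \tag{8}$$

This proves (7) and uniqueness.

For $T<\infty$, a local backward solution exists by the Picard–Lindelöf theorem. Comparison with the zero solution gives $\|\Phi\|\le L$. Put $d(t)=\Phi_i(t,x)-\Phi_i(t,y)$. Whenever $d\ge0$, **Lemma 1**(a) gives $-d'\le\delta(\omega(\operatorname{dist}(x,y))-d)$. Since $d(T)=0$, we get $d\le\omega(\operatorname{dist}(x,y))$. The solution therefore stays in $\mathcal K$ and extends to $[0,T]$.

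For $T=\infty$, (8) shows that the solutions with horizons $n\to\infty$ converge locally uniformly. Their limit is the required solution. □

### A.2 Proof of Proposition 1

**(a)** Let $\mathcal S$ be the set of $2RL$-Lipschitz curves in $\mathcal K$. It is convex and compact for locally uniform convergence. For $u\in\mathcal S$, solve $\mu'=Q[u]^*\mu$ from $\mu_0$. The map $u\mapsto U(\mu)$ sends $\mathcal S$ into itself and is continuous by (5). The Schauder–Tychonoff theorem gives a fixed point. The averaged case is identical.

**(b)** Apply (5), **Lemma 1**(b), and Gronwall's inequality.

**(c)** Take $I=1$ and put

$$\psi(x)=\min\{1,(3x-1)_+\},\quad J_0=[0,\tfrac13],\quad J_1=[\tfrac23,1],\quad u_s=\frac{\eta(1-s)}{1-q}\,\psi\quad(0\le s\le1).$$

Write $a_s,G_s,Z_s,Q_s$ for the objects associated with $u_s$. Then

$$a_s=G_s^\alpha Z_s^{-q},\qquad G_s(x,z)=1+(1-s)(\psi(z)-\psi(x))\in[s,2].$$

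The function $Z_s$ takes values in $[1/3,4]$ and is Lipschitz in $s$. We have three estimates.

- Hölder continuity gives $|a_s-a_0|\le Cs^\alpha$.
- For $z\in J_0$, we have $G_s\ge G_0$. If also $x\in J_1$, then $G_0=0$ and $G_s=s$. Thus $a_s-a_0\ge ks^\alpha1_{J_1}(x)-Cs$ for $z\in J_0$.
- For $z\notin J_0$, we have $G_0\ge\psi(z)$. By (4) and integrability of $\psi^{\alpha-1}$ on $J_0^c$, we get $\int_{J_0^c}|a_s-a_0|\,\mathrm dz\le Cs$.

All three estimates survive averaging over $x$, with a smaller $k$. For either kernel, they imply

$$(Q_s-Q_0)1_{J_0}\ge ks^\alpha1_{J_1}-Cs. \tag{9}$$

Let $\pi$ be the invariant measure of $Q_0$. By (6), $\pi(J_1)>0$. Define

$$y(\mu)=\mu(J_0)-\pi(J_0),\qquad s(\mu)=\min\{1,y(\mu)_+\},\qquad U(\mu)=u_{s(\mu)}.$$

This utility has the stated properties, and $\mu\equiv\pi$ is a solution.

To construct another, replace $s(\mu)$ by $s_n(\mu)=\min\{1,n^{-1}+y(\mu)_+\}$. Let $\mu^n$ be a solution starting at $\pi$, and set $P(t)=\int_0^ts_n(\mu^n)^\alpha\,\mathrm dr$. By (5), $\|\mu^n(t)-\pi\|\le CP(t)$.

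We also have $\|\mu^n(t)-\pi\|\le2t$. So for large $n$, on an interval $[0,t_0]$ independent of $n$, the value $s_n$ is small and $\mu^n(J_1)\ge\pi(J_1)/2$. There, (9) gives

$$\frac{\mathrm d}{\mathrm dt}y(\mu^n)=\langle(Q_{s_n}-Q_0)1_{J_0},\mu^n\rangle+\langle Q_01_{J_0},\mu^n-\pi\rangle\ge kP'-CP .$$

Since $P$ increases, decreasing $t_0$ gives $y(\mu^n)\ge kP/2$, and hence $P'\ge(kP/2)^\alpha$. Since $P(t)>0$ for $t>0$, integration yields $y(\mu^n(t))\ge k't^{1/(1-\alpha)}$ on $[0,t_0]$, with $k'>0$ independent of $n$.

The functions $s_n(\mu^n(\cdot))$ are uniformly Lipschitz, so a subsequence converges locally uniformly. By (5), the corresponding $\mu^n$ converge to a solution for $U$. It obeys the same lower bound and is therefore not constant. □

### A.3 Proof of Proposition 2

For existence, repeat the fixed-point argument of A.2 with the map $u\mapsto\Phi\mapsto\mu\mapsto U(\mu)$. It is continuous by (7) and (5).

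Let $(\Phi,\mu)$ and $(\tilde\Phi,\tilde\mu)$ be two solutions, and put $w=\Phi-\tilde\Phi$ and $\nu=\mu-\tilde\mu$.

Under (2), set $N=\sup_te^{-\delta t/2}\|\nu(t)\|$. Then (7) gives $\|w(t)\|\le2LNe^{\delta t/2}$, and (5) gives $N\le4\kappa LN/\delta$. This proves uniqueness for $\delta>4\kappa L$.

Now suppose $U$ is monotone. By convexity of $H$, the functions

$$\Gamma=H[\tilde\Phi]-H[\Phi]+Q[\Phi]w,\qquad \tilde\Gamma=H[\Phi]-H[\tilde\Phi]-Q[\tilde\Phi]w$$

are non-negative. The two differential equations alone give

$$\frac{\mathrm d}{\mathrm dt}\langle w,\nu\rangle=\delta\langle w,\nu\rangle-\delta\langle U(\mu)-U(\tilde\mu),\nu\rangle+\langle\Gamma,\mu\rangle+\langle\tilde\Gamma,\tilde\mu\rangle .$$

Therefore

$$\frac{\mathrm d}{\mathrm dt}\big(e^{-\delta t}\langle w,\nu\rangle\big)\ge e^{-\delta t}\big(\langle\Gamma,\mu\rangle+\langle\tilde\Gamma,\tilde\mu\rangle\big)\ge0. \tag{10}$$

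On integrating over $[0,T]$, both boundary terms vanish. Thus $\Gamma_i(t,x)=0$ for $\mu_i(t)$-almost every $x$.

At such a point, $\tilde\Phi_i$ minimizes the convex function $f\mapsto H[f](x)-Q[\Phi_i]f(x)$. The derivatives of $H[\cdot](x)$ at $\Phi_i$ and $\tilde\Phi_i$ consequently agree. Hence $Q[\Phi]^*\mu=Q[\tilde\Phi]^*\mu$. Uniqueness for the linear equation gives $\mu=\tilde\mu$, and (7) gives $\Phi=\tilde\Phi$. □

### A.4 Linear response

In this subsection, $I=1$ and $\Omega=[0,1]$. Let $\mathcal G$ be the convex set of Lipschitz functions in $\mathcal O$ whose slope is bounded below by some positive constant.

***Lemma 4*** *Let $u\in\mathcal G$.*

*(a) In operator norm on bounded Borel functions, $Q[u+h]=Q[u]+Q'_h+o(\|h\|)$, where $h\mapsto Q'_h$ is bounded and linear.*

*(b) The bounded bilinear form $B_u(v,h)=\langle Q'_h\chi_v,\pi[u]\rangle$ satisfies*

$$\langle v,\pi[u+h]-\pi[u]\rangle=B_u(v,h)+o(\|h\|).$$

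*(c) For $h=H[u]$, we have $\langle Q'_hh,\pi[u]\rangle>0$. In particular, $B_u(\cdot,H[u])$ is not identically zero.*

***Proof.*** (a) The factor $Z^{-q}$ is $C^1$, and so is $E^q$ when $q>1/2$. For $q\le1/2$, (4) bounds the first-order remainder of $G_+^\alpha$ by $C|G|^{\alpha-1}\|h\|$. The slope bound gives

$$\sup_x\int_{\{|G|<\varepsilon\}}|G|^{\alpha-1}\,\mathrm dz\le C\varepsilon^\alpha .$$

On $\{|G|\ge\varepsilon\}$, the remainder is uniformly $o(\|h\|)$. Let $h\to0$ and then $\varepsilon\to0$.

(b) Since $\langle Q[u+h]\chi_v,\pi[u+h]\rangle=0$, we have

$$\langle v,\pi[u+h]-\pi[u]\rangle=\langle(Q[u+h]-Q[u])\chi_v,\pi[u+h]\rangle .$$

Taking the supremum over $\|v\|\le1$ gives $\|\pi[u+h]-\pi[u]\|=O(\|h\|)$. The expansion now follows from (a).

(c) Fix $x$, and put $\xi(z)=(h(z)-h(x))/G(x,z)$ where $G>0$. On this set, the derivatives of $E$ and $E^q$ in direction $h$ are $E\xi/\eta$ and $qE\xi/(\eta G)$. They vanish where $G<0$, and $E^q=E/G$ where $G>0$. Therefore

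$$Q'_hh(x)=\frac q\eta Z^{1-q}\left\{\int\xi^2\,\frac EZ\,\mathrm dz-\Big(\int\xi\,\frac EZ\,\mathrm dz\Big)^2\right\}.$$

The function $h=H[u]$ is strictly decreasing, because $Z[u]$ is. Near $x$, the function $\xi$ is continuous and vanishes only at $x$, and $E>0$. The variance in braces is thus positive. Finally, for $v=-Q[u]h$, the function $\chi_v$ equals $h$ up to a constant, so $B_u(v,h)>0$. □

### A.5 Proof of Proposition 3

Integrating the backward equation gives

$$\Phi(t)=\int_t^Te^{-\delta(s-t)}\big(\delta U(\mu^\delta(s))+H[\Phi(s)]\big)\,\mathrm ds. \tag{11}$$

The curve $U(\mu^\delta)$ is $2RL$-Lipschitz and $\|H[\Phi]\|\le D$. Hence

$$\|\Phi(t)-U(\mu^\delta(t))\|\le r_\delta(t):=\frac{D+2RL}\delta+Le^{-\delta(T-t)}, \tag{12}$$

where the last term is absent if $T=\infty$.

**(a)** Along a subsequence, $U(\mu^\delta)$ converges to some $u\in\mathcal S$. By (12), $\Phi(t)\to u(t)$ for $t<T$. By (5) and dominated convergence, $\mu^\delta$ converges locally uniformly to the solution $\mu$ driven by $u$. Continuity of $U$ gives $u=U(\mu)$.

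**(b)** By (5) and (12), the error $e(t)=\|\mu^\delta(t)-\mu(t)\|$ satisfies $e(t)\le\kappa\int_0^t(r_\delta+Le)\,\mathrm ds$. Therefore

$$e(t)\le\kappa\int_0^te^{\kappa L(t-s)}r_\delta(s)\,\mathrm ds\le\frac{e^{\kappa Lt}}\delta\Big(\frac{D+2RL}L+\kappa L\Big).$$

Use $D\le2L$.

**(c)** Apply (5) with $\tilde\mu=\mu$, and use **Lemma 1**(c) in the argument for (b). Taking $r_\delta=0$ in that argument gives uniqueness.

**Optimality.** Take $U\equiv u\in\mathcal G$, $\mu_0=\pi[u]$, and $T=\infty$. Then $\mu\equiv\pi[u]$. By **Lemma 3** and time invariance, $\Phi$ is constant in time, so

$$\Phi=u+H[\Phi]/\delta=u+H[u]/\delta+o(1/\delta).$$

Duhamel's formula and **Lemma 4**(a) give

$$\delta(\mu^\delta(t)-\pi[u])\to\int_0^te^{sQ[u]^*}\zeta\,\mathrm ds,\qquad \zeta=(Q'_{H[u]})^*\pi[u].$$

By **Lemma 4**(c), $\zeta\ne0$. The limit is therefore non-zero for small $t>0$. □

### A.6 Proofs of Theorem 1(a) and Corollary 1

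Here $q=1$, so $Q[f]^*\mu=\sigma[f]-\mu$ for $\mu\in\mathcal P$. We regard elements of $\mathcal P$ as probability measures on $\{1,\dots,I\}\times\Omega$. Write $\mathrm{KL}$ for relative entropy and recall Pinsker's inequality $\|\rho-\rho'\|^2\le2\,\mathrm{KL}(\rho|\rho')$. It gives

$$\langle f-g,\sigma[f]-\sigma[g]\rangle=\eta\,\mathrm{KL}(\sigma[f]\,|\,\sigma[g])+\eta\,\mathrm{KL}(\sigma[g]\,|\,\sigma[f])\ge\eta\|\sigma[f]-\sigma[g]\|^2. \tag{13}$$

***Lemma 5*** *Let $f:[0,\infty)\to\mathcal K$ be Lipschitz and let $\mu'=\sigma[f]-\mu$ with $\mu(0)\in\mathcal P$. Suppose that $\langle f(t)-f(s),\mu(t)-\mu(s)\rangle\le0$ for all $s,t$. Then*

$$\|\mu'(t)\|\le Me^{-t/2},\qquad M=2+2\sqrt{D/\eta}.$$

***Proof.*** Put $\lambda=\sigma[0]$, $\sigma_t=\sigma[f(t)]$, and $F(f)=\eta\sum_im_i\ln\int e^{f_i/\eta}\,\mathrm dx$. The derivative of $F$ is $\sigma[f]$. For $\rho\in\mathcal P$,

$$\eta\,\mathrm{KL}(\rho\,|\,\sigma[f])=\eta\,\mathrm{KL}(\rho|\lambda)-\langle f,\rho\rangle+F(f). \tag{14}$$

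Define

$$b(t)=\int_0^te^{-(t-s)}\mathrm{KL}(\sigma_s|\lambda)\,\mathrm ds,\qquad \Lambda=F(f)-\langle f,\mu\rangle+\eta b .$$

Let $\Delta$ denote the increment over $[t,t+h]$. Using (14) with $\rho=\sigma_t$, we obtain

$$\Delta\Lambda=\langle\Delta f,\mu'(t)\rangle-h\Lambda(t)+o(h)=h^{-1}\langle\Delta f,\Delta\mu\rangle-h\Lambda(t)+o(h)\le-h\Lambda(t)+o(h).$$

Thus $\Lambda(t)\le e^{-t}\Lambda(0)\le De^{-t}$.

The initial measure may be singular, so we pass to

$$\rho(t)=\mu(t)+e^{-t}(\lambda-\mu(0))=e^{-t}\lambda+\int_0^te^{-(t-s)}\sigma_s\,\mathrm ds .$$

By convexity, $\mathrm{KL}(\rho(t)|\lambda)\le b(t)$. Hence (14) gives

$$\eta\,\mathrm{KL}(\rho(t)|\sigma_t)\le\Lambda(t)-e^{-t}\langle f(t),\lambda-\mu(0)\rangle\le2De^{-t}.$$

Pinsker's inequality and $\|\rho(t)-\mu(t)\|\le2e^{-t}$ finish the proof. □

**Step 1: reduction to $T=\infty$.** Compare the solutions with horizons $T<\infty$ and $\infty$ that start at $\mu_0$, in the notation of A.3. Put $S=\sigma[\Phi]-\sigma[\tilde\Phi]$. For $q=1$, direct substitution gives $\langle\Gamma,\mu\rangle+\langle\tilde\Gamma,\tilde\mu\rangle=\langle w,S\rangle$. By (10), (13), and $\operatorname{osc}w(T)\le D$,

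$$\eta\int_0^Te^{-\delta s}\|S(s)\|^2\,\mathrm ds\le\frac D2e^{-\delta T}\|\nu(T)\| .$$

Since $\nu(t)=\int_0^te^{-(t-s)}S(s)\,\mathrm ds$, the Cauchy–Schwarz inequality gives

$$\|\nu(t)\|^2\le\frac{De^{-\delta(T-t)}}{2\eta(2+\delta)}\|\nu(T)\| .$$

Apply this first at $t=T$ and then at general $t$. It follows that

$$\sup_{t\le T}\|\nu(t)\|\le\frac D{2\eta(2+\delta)}. \tag{15}$$

**Step 2: a weighted estimate.** Let $T=\infty$, $\delta\ge1$, and $\ell=L/\eta$. Let $\mu$ solve the logit dynamic, and now write $\nu=\mu^\delta-\mu$ and $\sigma_t=\sigma[U(\mu(t))]$. Then

$$\nu'=\sigma[\Phi]-\sigma_t-\nu,\qquad\nu(0)=0 .$$

So $\nu$ has a continuous density that is $C^1$ in time. Define

$$V(t)=\int\Big(\frac{\mathrm d\nu(t)}{\mathrm d\sigma_t}\Big)^2\mathrm d\sigma_t\ \ge\ \|\nu(t)\|^2 .$$

We have $|\ln(\mathrm d\sigma_{t+h}/\mathrm d\sigma_t)|\le2\ell\|\mu(t+h)-\mu(t)\|$. **Lemma 5** applies to $f=U(\mu)$ by monotonicity. The upper right Dini derivative of $V$ therefore satisfies

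$$D^+V\le(\beta(t)-2)V+2\langle e^g-1,\nu\rangle,\qquad \beta(t)=2\ell Me^{-t/2},\qquad e^g=\frac{\mathrm d\sigma[\Phi]}{\mathrm d\sigma_t}.$$

For each type, $g$ equals $(\Phi-U(\mu))/\eta$ up to a constant in $x$, and $\|g\|\le2\|\Phi-U(\mu)\|/\eta$. By (12) with $R=1$, $\|\Phi-U(\mu^\delta)\|\le4L/\delta$. Consequently,

$$\|g\|\le\min\{4\ell,\ 2\ell(4/\delta+\|\nu\|)\}.$$

Constants pair to zero with $\nu$, so monotonicity gives

$$\langle g,\nu\rangle\le\eta^{-1}\langle\Phi-U(\mu^\delta),\nu\rangle\le4\ell\|\nu\|/\delta .$$

Using $|e^g-1-g|\le e^{4\ell}g^2/2$, we find $C_1=C_1(\ell)$ such that

$$D^+V\le(\beta-2)V+C_1(\delta^{-1}+V)\sqrt V .$$

**Step 3: closing the estimate.** As long as $C_1\sqrt V\le1/2$, Young's inequality gives $D^+V\le(\beta-1)V+C_1^2/(2\delta^2)$. Since $V(0)=0$ and $\int_0^\infty\beta=4\ell M$,

$$V(t)\le\frac{C_1^2e^{4\ell M}}{2\delta^2}.$$

Recall that $M\le2+2\sqrt{2\ell}$. For $\delta$ above some $\delta_1(\ell)\ge1$, the right side is less than $1/(4C_1^2)$. By continuity, the bound then holds for all $t\ge0$. For $\delta\le\delta_1$, use $\|\nu\|\le2\le2\delta_1/\delta$. Together with (15), this proves **Theorem 1**(a). □

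***Proof of Corollary 1.*** By **Lemma 5**, the logit dynamic converges to some $\pi=\sigma[U(\pi)]$. Such a point is unique by (13) and monotonicity.

Take $T=\infty$. Integrate (10) from $t$ to $\infty$ for a solution and its time shift. This shows that $(\Phi,\mu^\delta)$ satisfies the monotonicity hypothesis of **Lemma 5**. Also, $\Phi$ is Lipschitz in time by (3). Hence $\|\mu^\delta(t)-\pi_\delta\|\le2Me^{-t/2}$ for some $\pi_\delta\in\mathcal P$.

For $q=1$, the function $H[f]+f$ is constant in $x$. Up to such constants,

$$\Phi(t)=\delta\int_t^\infty e^{-(1+\delta)(s-t)}U(\mu^\delta(s))\,\mathrm ds .$$

Letting $t\to\infty$ gives $\pi_\delta=\sigma[\theta U(\pi_\delta)]$ with $\theta=\delta/(1+\delta)$. By (13) and monotonicity,

$$\eta\|\pi_\delta-\pi\|^2\le-(1-\theta)\langle U(\pi),\pi_\delta-\pi\rangle\le\frac{D}{2(1+\delta)}\|\pi_\delta-\pi\| .$$

Combine these bounds with (15). □

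### A.7 Proof of Theorem 1(b)

Take $I=1$ and $\Omega=[0,1]$.

***Lemma 6*** *If $q\ne1$, there are $u\in\mathcal G$ and a Lipschitz function $v$ with $B_u(v,v)<0$ and $B_u(v,H[u])<0$.*

***Proof.*** **Step 1: three actions.** Put $c=\eta/|1-q|$. Consider step functions with values $cy_1<cy_2<cy_3$ on consecutive intervals of lengths $w_1,w_2,w_3>0$. If $q>1$, we require $y_3-y_1<1$. The intervals form a three-state chain with rates $r_{jl}=w_la_{jl}$, where $a_{jl}$ is the value of the kernel. State 3 is reachable from both other states, so there is a unique invariant law $p(y)$. We find $w,y,y'$ such that

$$\sum_j(y_j'-y_j)\,(p_j(y')-p_j(y))<0. \tag{16}$$

*Case $q<1$.* Take $w_j=1/3$, $y=(-\frac54,-1,0)$, and $y'=(-\frac32,-1+\varepsilon,0)$. For $y$, state 3 is absorbing, so $p(y)=(0,0,1)$. For $y'$ with $0<\varepsilon\le1/4$, the chain is irreducible, $r_{31}=0$, and $r_{21}\ge k$ uniformly in $\varepsilon$. Total rates are at most one, so balance at state 1 gives $p_1(y')\ge kp_2(y')>0$. The sum in (16) equals $-p_1(y')/4+\varepsilon p_2(y')$, which is negative for small $\varepsilon$.

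*Case $q>1$.* Put $\rho=1/(q-1)$, so that $E_{jl}=(1-y_l+y_j)^{-\rho}$ and $\rho q=\rho+1$. Take

$$w_3=\varepsilon^{\rho+1},\quad w_1=w_2=\frac{1-w_3}2,\quad y^{b,n}=(0,\,b,\,1-n\varepsilon),\qquad b\in(0,1),\ n\in\{1,2\}.$$

As $\varepsilon\to0$, we have $Z_j\to(E_{j1}+E_{j2})/2$, evaluated at $(0,b,1)$. Moreover, $r_{23}\to0$ and $r_{13}\to n^{-\rho-1}Z_1^{-q}$. The other four rates have positive limits independent of $n$. In particular,

$$r_{12}\to\frac{2^{q-1}}{(1+(1-b)^\rho)^q},\qquad r_{32}\to\frac{2^{q-1}}{(1+(1-b/2)^\rho)^q},$$

and these two limits differ.

The limit chain is irreducible, and its invariant law $p^{b,n}$ is continuous in $b$. Balance at states 3 and 2 gives

$$\frac{p_3}{p_1}=\frac{r_{13}}{r_{31}+r_{32}},\qquad \frac{r_{21}\,p_2}{1-p_2}=\frac{p_1r_{12}+p_3r_{32}}{p_1+p_3}.$$

The first ratio depends on $n$, and $r_{12}\ne r_{32}$. Hence $p_2^{b,1}\ne p_2^{b,2}$. Fix $b$, and choose $b'$ close to $b$ on the side for which $(b'-b)(p_2^{b',2}-p_2^{b,1})<0$. Then (16) holds for $y=y^{b,1}$, $y'=y^{b',2}$, and small $\varepsilon$.

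**Step 2: continuous utilities.** Let $f$ be either step function. Choose $f_n\in\mathcal G$, with values in $[\min f,\max f]$, such that $f_n\to f$ almost everywhere. The top interval has positive length. So for large $n$, the normalizers $Z[f_n]$ and the total rates are uniformly bounded below. The kernels $a[f_n]$ are uniformly bounded and converge almost everywhere to $a[f]$.

By (6), the densities of $\pi[f_n]$ are uniformly bounded. For bounded Borel $\phi$, we have $Q[f_n]\phi\to Q[f]\phi$ in $L^1$. Every weak-$*$ limit of the densities is therefore invariant for $Q[f]$, and its interval masses form the invariant law of the three-state chain. By (16), for large $n$ the two approximants $u^0,u^1\in\mathcal G$ satisfy

$$\langle u^1-u^0,\ \pi[u^1]-\pi[u^0]\rangle<0 .$$

**Step 3: choice of $u$ and $v$.** Put $v=u^1-u^0$. Apply **Lemma 4**(b) and the mean value theorem to $s\mapsto\langle v,\pi[u^0+sv]\rangle$. This gives $u\in\mathcal G$ with $B_u(v,v)<0$.

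The inequality is open in $v\in C(\Omega)$. By **Lemma 4**(c), a small perturbation makes $B_u(v,H[u])\ne0$ while keeping $v$ Lipschitz. Replace $v$ by $-v$ if necessary. □

**The counterexample.** Take $u$ and $v$ from **Lemma 6**, and put

$$\pi=\pi[u],\qquad\chi=\chi_v,\qquad\gamma=-B_u(v,v)>0,\qquad\gamma'=-B_u(v,H[u])>0 .$$

Choose $s_0>0$ so small that $u+sv\in\mathcal O$ for $0\le s\le s_0$. Define

$$U(\mu)=u+s(\mu)v,\qquad s(\mu)=\min\Big\{s_0,\ \frac2\gamma\langle v,\pi-\mu\rangle_+\Big\},\qquad\mu_0=\pi .$$

This utility satisfies **Assumption 1** and is Lipschitz in $x$. Since $s$ is a non-increasing function of $\langle v,\mu\rangle$, the utility is monotone and has a concave potential.

The MFG has a unique solution by **Proposition 2**. The GLD has the solution $\mu\equiv\pi$. It is unique by **Proposition 1**(b) if $q\ge1/2$. If $q<1/2$, it is unique by **Proposition 3**(c), because $u\in\mathcal G$ gives $W(u,\pi)<\infty$.

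Suppose that $\sup_t\|\mu^\delta(t)-\pi\|\to0$ along a sequence $\delta\to\infty$. All error terms below are taken along this sequence and are uniform in $t$. Put

$$s(t)=s(\mu^\delta(t)),\qquad \bar s(t)=\delta\int_t^\infty e^{-\delta(r-t)}s(r)\,\mathrm dr .$$

Both functions are non-negative and tend to zero uniformly. By (11), $\Phi\to u$ uniformly. Using (11) again, with continuity of $H$, gives

$$\Phi(t)-u=\bar s(t)\,v+\delta^{-1}H[u]+o(\delta^{-1}).$$

The equation for $\chi$ and **Lemma 4**(a) now yield

$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}\langle\chi,\mu^\delta\rangle&=\langle v,\pi-\mu^\delta\rangle+\langle(Q[\Phi]-Q[u])\chi,\mu^\delta\rangle\\&=\langle v,\pi-\mu^\delta\rangle-\gamma\bar s-\frac{\gamma'}\delta+o\Big(\bar s+\frac1\delta\Big).\end{aligned}$$

For large $\delta$, the cap $s_0$ is inactive, so $\langle v,\pi-\mu^\delta\rangle\le\gamma s/2$. Hence, for large $\delta$ in the sequence and all $t$,

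$$\frac{\mathrm d}{\mathrm dt}\langle\chi,\mu^\delta\rangle\le\frac\gamma2(s-\bar s)-\frac{\gamma'}{2\delta}.$$

Since $\bar s'=\delta(\bar s-s)$, this reads

$$\frac{\mathrm d}{\mathrm dt}\Big(\langle\chi,\mu^\delta\rangle+\frac\gamma{2\delta}\bar s\Big)\le-\frac{\gamma'}{2\delta}\qquad(t\ge0).$$

The function in parentheses is bounded on $[0,\infty)$, which is a contradiction. □

## References

[1] H. Yoshioka, Computational analysis on a linkage between generalized logit dynamic and discounted mean field game, arXiv:2405.15180 (2024).

[2] R. Lahkar, F. Riedel, The logit dynamic for games with continuous strategy sets, Games Econ. Behav. 91 (2015).

[3] M.-W. Cheung, Pairwise comparison dynamics for games with continuous strategy space, J. Econ. Theory 153 (2014).

[4] J.-M. Lasry, P.-L. Lions, Mean field games, Jpn. J. Math. 2 (2007).

[5] C. Bertucci, J.-M. Lasry, P.-L. Lions, Some remarks on mean field games, Comm. Partial Differential Equations 44 (2019).

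[6] M. Bardi, P. Cardaliaguet, Convergence of some mean field games systems to aggregation and flocking models, Nonlinear Anal. 204 (2021).

[7] M. Cirant, E. Continelli, Uniqueness of solutions to MFG systems with large discount, arXiv:2510.09280 (2025).

[8] J. Graber, E. Matter, K. Rosengartner, Some remarks on the asymptotic behavior of mean field games of controls, arXiv:2611.00490 (2026).

[9] J. Yan, U. Aydın, T. Başar, Horizon-independent contraction for continuous-time discounted regularized mean-field games, arXiv:2608.27723 (2026).

[10] H. Yoshioka, M. Tsujimura, T. Tanaka, Non-exchangeable evolutionary and mean field games and their applications, arXiv:2506.02644 (2025).

[11] P. Cardaliaguet, A. Porretta, Long time behavior of the master equation in mean field game theory, Anal. PDE 12 (2019).

[12] F. Höfer, Convergence of potential mean-field games via Lyapunov methods, arXiv:2604.17639 (2026).

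[13] J. Hofbauer, W. H. Sandholm, Evolution in games with randomly disturbed payoffs, J. Econ. Theory 132 (2007).

[14] R.-A. Lascu, M. B. Majka, Ł. Szpruch, Entropic mean-field min-max problems via Best Response flow, preprint (2023).

[15] A. Matsui, K. Matsuyama, An approach to equilibrium selection, J. Econ. Theory 65 (1995).

[16] J. Hofbauer, G. Sorger, Perfect foresight and equilibrium selection in symmetric potential games, J. Econ. Theory 85 (1999).
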